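# Optimal Convergence Rates in Stochastic Stackelberg Games with Restarted and Free-Running Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who does not know the objectives of a group of competing agents must find its Stackelberg action by watching them learn. Frankel, Kulkarni, Drusvyatskiy, Oh and Ratliff reach mean squared error $\varepsilon$ in $\mathcal O(d^2/\varepsilon^2)$ epochs, for strongly monotone games and a strongly convex loss with Lipschitz Hessian in dimension $d$. Their stochastic agents must restart their step sizes in every epoch. We determine the optimal rates, counting every agent update, with and without restarts. First, under their assumptions, $\Theta(d^2\varepsilon^{-3/2})$ updates are necessary and sufficient. Second, if the agents never restart and use steps of order $t^{-a}$ with $0<a<1$, the minimax squared error after $T$ updates is $\Theta(T^{-2a/3})$. In smooth unconstrained games it is $\Theta(T^{-\min\{4a,2\}/3})$. Finally, for the classical steps of order $1/t$, the best exponent in general games collapses to $\mathcal O(1/d)$.

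## 1 Introduction

Platforms set prices and regulators set tolls, and those affected respond by trial and error. The effect of a decision is therefore seen only gradually, through the noise of someone else's learning.

Frankel et al. (2024, 2025) model this interaction as a Stackelberg game whose followers run a learning algorithm. Their *strategic* decision-maker holds each action for an epoch and updates it by a derivative-free method. It finds the Stackelberg action to mean squared error $\varepsilon$ in $\mathcal O(d^2/\varepsilon^2)$ epochs (Theorem 4 and Corollary 4 of the 2024 manuscript, whose numbering we use). For deterministic agents, this is $\mathcal O(d^2\varepsilon^{-2}\log(1/\varepsilon))$ agent updates. For stochastic agents, the length prescribed for epoch $t$ grows like $\varepsilon t$, so the lengths sum to order $d^4\varepsilon^{-3}$. Those agents must also reset their step sizes whenever the decision-maker moves.

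We ask how many updates are really needed, and what is lost when the agents keep their own schedule.

### 1.1 Contributions

The table gives the number of agent updates needed for squared error $\varepsilon$. In the last two rows $d$ is fixed.

| Agents | Frankel et al. (2024) | This paper |
|---|---|---|
| Deterministic, contracting | $\mathcal O(d^2\varepsilon^{-2}\log(1/\varepsilon))$ | $\Theta(d^2\varepsilon^{-3/2})$ |
| Stochastic, restarted | $\mathcal O(d^4\varepsilon^{-3})$ | $\Theta(d^2\varepsilon^{-3/2})$ |
| Stochastic, steps $t^{-a}$, $0<a<1$ | not covered | $\Theta(\varepsilon^{-3/(2a)})$ |
| The same, smooth unconstrained game | not covered | $\Theta(\varepsilon^{-3/\min\{4a,2\}})$ |

- ***Optimal Complexity.*** One method attains all four rates and deploys only feasible actions (Theorem 1). In the first two rows, and for long horizons, we determine the minimax error in all problem parameters up to a universal constant (Theorems 2 and 3).
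- ***The Price of Not Restarting.*** The agents' step size limits the accuracy of every decision-maker, even one that knows their algorithm and sees their play exactly (Theorem 4). In smooth unconstrained games, restarts are unnecessary when $1/2\le a<1$.
- ***Slow Agents.*** Steps $c_0/(\mu t)$ are the standard choice for learning a fixed $\mu$-strongly monotone game. They force error at least $T^{-8c_0/d}$ on the decision-maker, up to logarithms (Theorem 5).

### 1.2 Related Work

**Leading Learning Agents.** Besides Frankel et al., derivative-free leaders facing adaptive populations are analyzed by Zrnic et al. (2021), Ray et al. (2022) and Maheshwari et al. (2023). These works give convergence guarantees for particular methods. In finite games, Brown et al. (2023) show that followers who forget slowly can make a Stackelberg strategy exponentially hard to learn. Theorem 5 is a result of the same kind for gradient play.

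**Zeroth-Order Optimization.** Given unbiased values of the objective, the exponent $3/2$ is due to Polyak and Tsybakov (1990), and the bound $d^2\varepsilon^{-3/2}$ to Akhavan et al. (2024). Zhang et al. (2026) and Loginov et al. (2026) prove matching lower bounds. The strongly convex theorems in these recent papers concern a memoryless oracle whose query points need not be feasible.

The closest is Loginov et al., who also allow bounded adversarial errors. The exponents in our first two rows can be anticipated from their results. There, we add feasibility, a count of agent updates with no logarithm in the leading term, and the sharp dependence on the agents' noise and the shape of the feasible set. Theorems 4 and 5 do not follow from adversarial-error bounds, because our agents reveal an unbiased sample of their gradients at every update.

**Borrowed Techniques.** We use random orthonormal frames (Feng and Wang, 2022), analyzed by the Poincaré inequality as in Akhavan et al. and Loginov et al. Growing batches appear in Friedlander and Schmidt (2012), and a final Newton step in Yu et al. (2024). The averaging identity in Lemma 1 is from Polyak and Juditsky (1992); see Dieuleveut et al. (2020) for the bias caused by a constant step. Our hard losses adapt the radial cutoff of Zhang et al. Hiding a direction by concentration goes back at least to Singer and Vondrák (2015).

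## 2 Preliminaries

Let $\mathbb B$ be the Euclidean unit ball and $\mathbf e_i$ the standard basis vectors. Matrices and higher derivatives carry operator norms, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants.

### 2.1 The Agents' Game

An action $u\in\mathcal U\subset\mathbb R^d$ induces losses $f_1^u,\dots,f_n^u$ on a closed convex set $\mathcal X=\prod_i\mathcal X_i\subseteq\mathbb R^m$. Write $\omega_u=(\nabla_1f_1^u,\dots,\nabla_nf_n^u)$, and let $x^*(u)$ be the Nash equilibrium.

**Assumption 1.** Each $\omega_u$ is $\mu$-strongly monotone and $L_{\mathtt a}$-Lipschitz. The map $x^*$ is $L_{\mathtt{eq}}$-Lipschitz, and the initial state satisfies $\|x_0-x^*(0)\|\le R$.

### 2.2 The Decision-Maker's Problem

In round $t=0,\dots,T-1$, the decision-maker deploys $u_t\in\mathcal U$ and the agents move from $x_t$ to $x_{t+1}$. The decision-maker then sees $z_{t+1}=x_{t+1}+\xi_{t+1}$, where $\xi_{t+1}\sim\mathcal D_o$ is fresh noise. For a known loss $\ell$, put

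$$\bar\ell(u,x)=\mathbb E\,\ell(u,x+\xi),\qquad \mathcal L(u)=\bar\ell(u,x^*(u)).$$

The goal is to output $\hat u$ close to the Stackelberg action $u^*=\operatorname{argmin}_{\mathcal U}\mathcal L$.

**Assumption 2.**

a. $\mathcal U$ is closed and convex, and $b\mathbb B\subseteq\mathcal U\subseteq B\mathbb B$.

b. On $\mathcal U$, the Hessian $\nabla^2\mathcal L$ is $L_{\mathtt H}$-Lipschitz and $\alpha I\preceq\nabla^2\mathcal L\preceq\kappa\alpha I$, where $\kappa\ge3$.

c. On $\mathcal U\times\mathcal X$, we have $\operatorname{Var}\ell(u,x+\xi)\le\sigma^2$ and $|\bar\ell(u,x)-\mathcal L(u)|\le L_{\mathtt z}\|x-x^*(u)\|$.

These conditions hold in the setting of Theorem 4 of Frankel et al. Compactness gives a finite $\kappa$, and their bound $|\ell|\le\ell_*$ gives $\sigma\le\ell_*$. For $L_{\mathtt z}$, use smoothness of $\ell$ when $\|x-x^*(u)\|\le1$ and boundedness otherwise.

### 2.3 Algorithmic Agents

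An *epoch* is a block of rounds with a fixed action. *Stochastic gradient play* is

$$x_{t+1}=\operatorname{proj}_{\mathcal X}\big(x_t-\gamma_t(\omega_{u_t}(x_t)+\zeta_t)\big),\qquad 0<\gamma_t\le\bar\gamma:=\frac{\mu}{2L_{\mathtt a}^2}.\tag{SGP}$$

Here $\mathbb E_t\zeta_t=0$ and $\mathbb E_t\|\zeta_t\|^2\le\sigma_{\mathtt a}^2$, where $\mathbb E_t$ conditions on the past and on $u_t$.

**Definition 1.** We consider three types of agents.

- *Contracting* agents satisfy $\mathbb E\|x_{t+1}-x^*(u_t)\|^2\le\rho^2\,\mathbb E\|x_t-x^*(u_t)\|^2+\nu^2$ with $\rho\in[0,1)$. Deterministic agents have $\nu=0$. For this type we set $\sigma_{\mathtt a}=0$.
- *Restarted* agents run SGP. In an epoch of announced length $\tau$, they use step $\bar\gamma$ for $\tau/4$ rounds. In stage $j=1,2,\dots$ they then use $2^{-j}\bar\gamma$ for $\lceil 2^j\log4/(\mu\bar\gamma)\rceil$ rounds, until the epoch ends. Outside announced epochs they use $\bar\gamma$.
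- *Free-running* agents run SGP with a fixed nonincreasing sequence of steps. We write $\gamma=\gamma_T$ and require $\gamma_{\lceil T/2\rceil}\le2\gamma$.

The restarted schedule is the stage-wise one of Frankel et al., with a quarter of the epoch given to the initial stage. Free-running agents include

$$\gamma_t=\frac{c_0}{\mu(t+t_0)^a},\qquad a\in[0,1],\quad t_0\ge1,\quad\gamma_0\le\bar\gamma.\tag{1}$$

The next assumption is used only where stated.

**Assumption 3 (Smooth unconstrained game).** We have $\mathcal X=\mathbb R^m$ and $\mathbb E_t\|\zeta_t\|^4\le\sigma_{\mathtt a}^4$. As functions of $x$, the Jacobian $\nabla_x\omega_u$ is $M$-Lipschitz and $\nabla_x\bar\ell$ is $L_\ell$-Lipschitz.

### 2.4 Challenges

The agents' errors need not average out across epochs, which favors a few long epochs. Also, shrinking $\mathcal U$ to make room for perturbations can move the optimum by the perturbation radius, which cancels the benefit of a Lipschitz Hessian.

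> Challenge 1: *Can $\mathcal O(d)$ feasible epochs give a second-order accurate gradient?*

Free-running agents fluctuate at distance about $\sqrt\gamma$ from equilibrium. A decision-maker might hope to fit their dynamics and extrapolate.

> Challenge 2: *Is the agents' step size an obstacle for every method?*

Sections 3 and 4 answer both questions in the affirmative.

## 3 Convergence to the Stackelberg Equilibrium

### 3.1 Measuring the Loss at Equilibrium

The total noise level is

$$V=\sigma^2+L_{\mathtt z}^2\sigma_{\mathtt a}^2/\mu^2.$$

We assume $V>0$, enlarging $\sigma$ if necessary. Each type of agent has a contraction rate $\lambda$, a noise bound $N$ and a residual bias $\Delta$.

| Agents | $\lambda$ | $N$ | $\Delta$ |
|---|---|---|---|
| Contracting | $1-\rho^2$ | $\nu^2/\lambda$ | $L_{\mathtt z}\nu/\sqrt\lambda$ |
| Restarted | $\mu\bar\gamma$ | $2\sigma_{\mathtt a}^2/L_{\mathtt a}^2$ | $0$ |
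| Free-running | $\mu\gamma$ | $2\sigma_{\mathtt a}^2/L_{\mathtt a}^2$ | $L_{\mathtt z}\sigma_{\mathtt a}\sqrt{\gamma/\mu}$ |
| Free-running, Assumption 3 | $\mu\gamma$ | $2\sigma_{\mathtt a}^2/L_{\mathtt a}^2$ | $G\gamma\sigma_{\mathtt a}^2/\mu$ |

Here $G=L_\ell+L_{\mathtt z}M/\mu$ in the last row, and $G=0$ otherwise. Put $\bar R=2(R+\sqrt N+2BL_{\mathtt{eq}})$, and define the settling time

$$\tau_0=4\left\lceil\frac2\lambda\log\left(e+\frac{(L_{\mathtt z}\bar R+G\bar R^2)^2}{\lambda V}\right)\right\rceil.$$

An epoch with action $u$ in rounds $s,\dots,s+\tau-1$ yields the measurement

$$Y(u)=\frac2\tau\sum_{k=\tau/2}^{\tau-1}\ell(u,z_{s+k}).$$

**Lemma 1.** Let Assumptions 1 and 2 hold. Suppose the decision-maker deploys $0$ for $\lceil T/2\rceil$ rounds and then runs consecutive epochs with adaptively chosen actions. Suppose their lengths are deterministic multiples of $4$, each at least $\tau_0$. Then an epoch of length $\tau$ satisfies

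$$\mathbb E\,(Y(u)-\mathcal L(u))^2\lesssim V/\tau+\Delta^2.$$

The proof is in Appendix A.

### 3.2 A Feasible Gradient Estimator

Given $u\in\mathcal U$ and $\tau$, set

$$S=\frac d{b^2}\Big(\frac V\tau+\Delta^2\Big),\qquad h=\min\Big\{\frac12,\Big(\frac{S}{L_{\mathtt H}^2B^4}\Big)^{1/6}\Big\}.$$

Draw a fresh uniformly random orthonormal basis $v_1,\dots,v_d$, and define

$$\widehat D_h(v)=\frac{Y((1-h)u+hbv)-Y((1-h)u-hbv)}{2hb},\qquad g(u,\tau)=\sum_{i=1}^d\big(2\widehat D_h(v_i)-\widehat D_{2h}(v_i)\big)v_i.$$

This takes $4d$ epochs of length $\tau$. Every action is a convex combination of $u$ and a point of $b\mathbb B$, so it is feasible. Combining $h$ and $2h$ cancels the first-order effect of moving inward.

**Lemma 2.** In the setting of Lemma 1,

$$\mathbb E\|g(u,\tau)-\nabla\mathcal L(u)\|^2\lesssim\Phi(S),\qquad\text{where }\ \Phi(S):=(L_{\mathtt H}B^2S)^{2/3}+S.$$

### 3.3 Convergence Rates

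> **Algorithm 1 (Growing-Epoch Gradient Method)**
>
> 1. Set $q=1-1/\kappa$, $K=\lfloor T/(32d\tau_0)\rfloor$, $\bar\tau=T/(16\kappa d)$ and $u^{(0)}=0$.
> 2. Deploy $0$ for $\lceil T/2\rceil$ rounds.
> 3. For $k=0,\dots,K-1$, set $\tau^{(k)}=\tau_0\lceil q^{K-1-k}\bar\tau/\tau_0\rceil$ and
> $$u^{(k+1)}=\operatorname{proj}_{\mathcal U}\Big(u^{(k)}-\frac{g(u^{(k)},\tau^{(k)})}{\kappa\alpha}\Big).$$
> 4. Return $\hat u=u^{(K)}$.

**Theorem 1.** Under Assumptions 1 and 2, for each row of the table in Section 3.1, Algorithm 1 uses at most $T$ rounds and

$$\mathbb E\|\hat u-u^*\|^2\lesssim\frac1{\alpha^2}\,\Phi\left(\frac{\kappa d^2V}{b^2T}+\frac{d\Delta^2}{b^2}\right)+B^2\exp\left(-\frac{T}{16\kappa d\tau_0}\right).$$

The agents treated by Frankel et al. have $\Delta=0$, and solving for $T$ gives the following.

**Corollary 1.** For deterministic contracting or restarted agents and $\varepsilon\le B^2$, Algorithm 1 achieves $\mathbb E\|\hat u-u^*\|^2\le\varepsilon$ with

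$$T\lesssim\frac{\kappa d^2V}{b^2}\left(\frac{L_{\mathtt H}B^2}{\alpha^3\varepsilon^{3/2}}+\frac1{\alpha^2\varepsilon}\right)+\kappa d\tau_0\log\frac{2B^2}\varepsilon.$$

The settling time enters only through the additive logarithmic term. For long horizons, a Newton step also removes $\kappa$. Define

$$\varepsilon_T=\frac1{\alpha^2}\left(\frac{L_{\mathtt H}B^2d^2V}{b^2T}\right)^{2/3}.$$

**Theorem 2.** In the setting of Theorem 1, fix $d$ and all constants, with $L_{\mathtt H}>0$. Suppose $\Delta^2=o(1/T)$ and $\tau_0=o(T/\log T)$. There is a feasible $T$-round method whose output $u^+$ satisfies $(\mathbb E\|u^+-u^*\|)^2\lesssim\varepsilon_T$ for all sufficiently large $T$, uniformly over instances.

Lemma 2 and both theorems are proved in Appendix B.

## 4 Limits Imposed by Learning Agents

Throughout this section $d\ge2$, $L_{\mathtt a}\ge3\mu$, and $L_{\mathtt H},L_{\mathtt z},L_{\mathtt{eq}},R,M>0$. For a given type of agent, define

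$$\mathfrak R_T=\inf_{\text{decision-makers}}\ \sup_{\text{instances}}\ (\mathbb E\|\hat u-u^*\|)^2.$$

Instances satisfy Assumptions 1 and 2 with the given constants. The decision-maker may be randomized and adaptive. It is told $\mathcal U$, $\ell$, $x_0$, the noise laws and the step sizes, but not the agents' losses. Lower bounds on $\mathfrak R_T$ also hold for the mean squared error. Below, $r_0>0$ depends only on $\alpha,L_{\mathtt H},b,B,L_{\mathtt z},L_{\mathtt{eq}},R$.

### 4.1 Noise

**Theorem 3.** For every type of agent, with or without Assumption 3, $\mathfrak R_T\gtrsim\min\{r_0^2,\varepsilon_T\}$.

The hard instances have bounded noise, bounded trajectories, and a smooth loss that is strongly convex in $u$. Restricting $\mathcal X$ to a large interval leaves the play unchanged and makes the loss bounded. Thus $d^2\varepsilon^{-3/2}$ is also optimal under the assumptions of Frankel et al.

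### 4.2 Large Steps

In the next statement, $M=\infty$ means that Assumption 3 is not imposed.

**Theorem 4.** Consider free-running agents with $0<\gamma\sigma_{\mathtt a}^2\le\mu R^2$. Put

$$\Delta_\star=L_{\mathtt z}\min\Big\{\sigma_{\mathtt a}\sqrt{\gamma/\mu},\ \frac{M\gamma\sigma_{\mathtt a}^2}{\mu^2}\Big\},\qquad d_T=\max\Big\{1,\frac d{\log(8T)}\Big\}.$$

Even with two agents and no observation noise,

$$\mathfrak R_T\gtrsim\min\left\{r_0^2,\ \frac1{\alpha^2}\Big(\frac{L_{\mathtt H}B^2d_T\Delta_\star^2}{b^2}\Big)^{2/3}\right\}.$$

The reason is that zero-mean noise can keep the agents *outside* a ball of radius about $\sqrt\gamma$ around the equilibrium. The game can then be changed inside that ball without affecting play. A Lipschitz change moves the equilibrium by order $\sqrt\gamma$, and a change with Lipschitz Jacobian moves it by order $\gamma$. Remark 1 gives the same bound for independent, state-independent noise.

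### 4.3 Small Steps

**Theorem 5.** Consider free-running agents without Assumption 3, and let $\Gamma=\mu\sum_{t<T}\gamma_t$. Even with no noise and a quadratic $\mathcal L$,

$$\mathfrak R_T\ge c\,\frac{e^{-8\Gamma/d}}{(1+\Gamma)^2}.$$

Here $c>0$ depends on $d$ and the problem constants, but not on $T$ or the steps.

Theorems 3–5 are proved in Appendix C. Together with Section 3, they give the rates announced in the introduction.

**Corollary 2.** Fix $d$ and the constants, and let $T\to\infty$. In parts 2–4, let $\sigma_{\mathtt a}>0$ and use the steps (1).

1. For deterministic contracting or restarted agents, $\mathfrak R_T\asymp\varepsilon_T$.
2. For $0<a<1$, without Assumption 3, $\mathfrak R_T=\Theta(T^{-2a/3})$.
3. For $0<a<1$, with Assumption 3, $\mathfrak R_T=\Theta(T^{-\min\{4a,2\}/3})$. If also $a>1/2$, then $\mathfrak R_T\asymp\varepsilon_T$.
4. For $a=1$, without Assumption 3, $\mathfrak R_T=\Omega(T^{-8c_0/d}/\log^2T)$.

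*Proof.* Part 1 combines Theorems 2 and 3. For $a<1$ we have $\tau_0=\mathcal O(T^a\log T)$, so the exponential term in Theorem 1 is negligible. Both $\Delta^2$ and $\Delta_\star^2$ have order $T^{-a}$ in part 2 and $T^{-2a}$ in part 3. Theorems 1–4 now give these parts. For part 4, use $\Gamma\le c_0(1+\log T)$ in Theorem 5. ∎

## 5 Discussion

The agents' step sizes determine how well a decision-maker can do. Large steps hide the equilibrium, while small steps leave too little time to explore $d$ directions. Restarts avoid both obstacles, and in smooth unconstrained games so do steps $t^{-a}$ with $1/2\le a<1$.

Some gaps remain. When $d$ grows, Theorem 4 has $d_T$ where Theorem 1 has $d$. The same logarithmic gap appears for adversarial errors in Loginov et al. (2026). Theorem 2 is asymptotic and bounds the mean distance. At $a=1$ we prove only a lower bound. Finally, our methods need bounds on the problem constants.

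## A Proof of Lemma 1

Fix an epoch with start $s$, action $u$ and length $\tau$. Put $\tilde x_k=x_{s+k}-x^*(u)$. Let $E_k=\|\tilde x_k\|_{L^2}^2$ in the first three rows of the table, and $E_k=\|\tilde x_k\|_{L^4}^2$ in the last. Let $\iota=e^{-\lambda\tau/4}\bar R^2$. The definition of $\tau_0$ gives $\lambda\tau\ge8$ and

$$L_{\mathtt z}^2\iota+G^2\iota^2\le(L_{\mathtt z}\bar R+G\bar R^2)^2e^{-\lambda\tau/4}\le\lambda Ve^{-\lambda\tau/8}\le8V/\tau.\tag{2}$$

**One update.** Consider SGP at time $t=s+k$. The equilibrium is a fixed point of the noiseless update, and projection is nonexpansive. Hence $\|\tilde x_{k+1}\|\le\|p-\gamma_t\zeta_t\|$, where

$$p=\tilde x_k-\gamma_t\big(\omega_u(x_t)-\omega_u(x^*(u))\big),\qquad\|p\|^2\le(1-\mu\gamma_t)\|\tilde x_k\|^2.$$

We have $\mathbb E_t\|p-\gamma_t\zeta_t\|^2\le\|p\|^2+\gamma_t^2\sigma_{\mathtt a}^2$. Under Assumption 3, expand the fourth power and apply Young's inequality to the cubic noise term to get

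$$\mathbb E_t\|p-\gamma_t\zeta_t\|^4\le\|p\|^4+8\|p\|^2\gamma_t^2\sigma_{\mathtt a}^2+3\gamma_t^4\sigma_{\mathtt a}^4\le(\|p\|^2+4\gamma_t^2\sigma_{\mathtt a}^2)^2.$$

With either definition of $E_k$, using Minkowski's inequality for the second,

$$E_{k+1}\le(1-\mu\gamma_t)E_k+4\gamma_t^2\sigma_{\mathtt a}^2.\tag{3}$$

**Start of an epoch.** By (3), $E_{k+1}-N\le(1-\mu\gamma_t)(E_k-N)$. Contracting agents satisfy this with factor $1-\lambda$. The waiting phase therefore ends with squared error at most $R^2+N$, and every epoch has

$$E_\tau\le e^{-\lambda\tau/4}E_0+N\le E_0/4+N.$$

A change of action moves the equilibrium by at most $2BL_{\mathtt{eq}}$. Since $\bar R/2+\sqrt N+2BL_{\mathtt{eq}}\le\bar R$, induction gives $E_0\le\bar R^2$ in every epoch.

**Second half of an epoch.** Let $\bar E=\max_{\tau/2\le k\le\tau}E_k$. Contracting agents have $\bar E\le\iota+N$. Free-running agents use steps in $[\gamma,2\gamma]$, so (3) gives $\bar E\le\iota+8\gamma\sigma_{\mathtt a}^2/\mu$.

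For restarted agents, write $\gamma^{(j)}=2^{-j}\bar\gamma$ and $N_j=4\gamma^{(j)}\sigma_{\mathtt a}^2/\mu$. The initial stage ends with error at most $\iota+N_0$. Stage $j$ maps an error $E$ to at most $E/4+N_j$. By induction, the error is at most $\iota+2N_j$ at the end of stage $j$, and at most $\iota+5N_j$ during it.

Stages $1,\dots,j$ last at most $5/(\mu\gamma^{(j)})$ rounds in total. If stage $j$ produces an iterate with $k\ge\tau/2$, it follows that $\gamma^{(j)}\le20/(\mu\tau)$. Hence $\bar E\le\iota+400\sigma_{\mathtt a}^2/(\mu^2\tau)$.

**The measurement.** The terms $\ell(u,z_{s+k})-\bar\ell(u,x_{s+k})$ are martingale differences, so their average has second moment at most $2\sigma^2/\tau$. By Assumption 2c, the average of $\bar\ell(u,x_{s+k})-\mathcal L(u)$ has second moment at most $L_{\mathtt z}^2\bar E$. With (2), this proves the first three rows.

For the last row, let $\bar x$ be the average of $\tilde x_k$ over $\tau/2\le k<\tau$. Assumption 2c gives $\|\nabla_x\bar\ell(u,x^*(u))\|\le L_{\mathtt z}$. By Taylor's theorem, the average of $\bar\ell(u,x_{s+k})-\mathcal L(u)$ has $L^2$ norm at most $L_{\mathtt z}\|\bar x\|_{L^2}+L_\ell\bar E/2$.

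The matrix $A=\nabla_x\omega_u(x^*(u))$ satisfies $\|A^{-1}\|\le1/\mu$, and

$$A\tilde x_k=\frac{\tilde x_k-\tilde x_{k+1}}{\gamma_{s+k}}-\zeta_{s+k}+w_k,\qquad\|w_k\|\le\frac M2\|\tilde x_k\|^2.$$

Average this identity. Sum the first term by parts, using monotonicity of the steps, and use orthogonality of the $\zeta_t$. This gives

$$\|\bar x\|_{L^2}\le\frac{4\sqrt{\bar E}}{\mu\gamma\tau}+\frac{\sigma_{\mathtt a}}\mu\sqrt{\frac2\tau}+\frac{M\bar E}{2\mu}.$$

Since $\mu\gamma\tau\ge8$, we have $\bar E/(\mu\gamma\tau)^2\le\iota+\sigma_{\mathtt a}^2/(\mu^2\tau)$. Therefore

$$\mathbb E(Y(u)-\mathcal L(u))^2\lesssim V/\tau+L_{\mathtt z}^2\iota+G^2\bar E^2\lesssim V/\tau+\Delta^2,$$

where the last step uses (2). ∎

## B Proofs of the Convergence Rates

### B.1 Proof of Lemma 2

Let $D_h$ be $\widehat D_h$ with $\mathcal L$ in place of $Y$. For $v\in\mathbb B$,

$$\nabla_vD_h(v)=\tfrac12\big[\nabla\mathcal L(u+h(bv-u))+\nabla\mathcal L(u-h(bv+u))\big].$$

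By Taylor's theorem, this differs from $\nabla\mathcal L(u)-h\nabla^2\mathcal L(u)u$ by at most

$$\tfrac14L_{\mathtt H}h^2\big(\|bv-u\|^2+\|bv+u\|^2\big)\le L_{\mathtt H}B^2h^2.$$

Thus the odd function $\Psi(v)=2D_h(v)-D_{2h}(v)-\langle\nabla\mathcal L(u),v\rangle$ has $\|\nabla\Psi\|\le6L_{\mathtt H}B^2h^2$ on $\mathbb B$.

For $v$ uniform on the sphere and $d\ge2$, the Poincaré inequality states that $\operatorname{Var}\Psi(v)\le\mathbb E\|\nabla\Psi(v)\|^2/(d-1)$. Since $\Psi$ has mean zero, conditioning on $u$ gives

$$\mathbb E\sum_i\Psi(v_i)^2\le72L_{\mathtt H}^2B^4h^4.$$

For $d=1$, the same bound follows from $\Psi(0)=0$.

The $i$th coordinate of $g-\nabla\mathcal L(u)$ in the basis $(v_i)$ is $\Psi(v_i)$ plus four measurement errors, each with coefficient at most $1/(hb)$ in absolute value. Lemma 1 gives, with no need for independence of these errors,

$$\mathbb E\|g-\nabla\mathcal L(u)\|^2\lesssim L_{\mathtt H}^2B^4h^4+S/h^2\lesssim\Phi(S).\qquad∎$$

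### B.2 Proof of Theorem 1

The epochs use at most $4d(K\tau_0+\kappa\bar\tau)\le3T/8$ rounds.

The exact projected gradient map is a $q$-contraction with fixed point $u^*$. Let $\bar S=db^{-2}(V/\bar\tau+\Delta^2)$. Iteration $k$ has $S\le q^{-(K-1-k)}\bar S$, and $\Phi(cS)\le c\,\Phi(S)$ for $c\ge1$. By Lemma 2, for a universal $C$,

$$\|u^{(k+1)}-u^*\|_{L^2}\le q\|u^{(k)}-u^*\|_{L^2}+\frac{C}{\kappa\alpha}\,q^{-(K-1-k)/2}\sqrt{\Phi(\bar S)}.$$

Unrolling, and using $\sum_{j\ge0}q^{j/2}\le2\kappa$, gives

$$\|\hat u-u^*\|_{L^2}\le q^KB+\frac{2C}\alpha\sqrt{\Phi(\bar S)}.$$

Finally, $q^{2K}\le e^{2/\kappa}\exp(-T/(16\kappa d\tau_0))$. ∎

### B.3 Proof of Theorem 2

Here $\mathcal O(\cdot)$ may depend on $d$ and the constants, but not on the instance. Run Algorithm 1. Then $\|\hat u-u^*\|_{L^2}=\mathcal O(T^{-1/3})$, and at least $T/8-1$ rounds remain. Round the epoch lengths below down to multiples of $4$. For large $T$ they exceed $\tau_0$ and fit in the remaining rounds.

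First compute $g=g(\hat u,T/(64d))$. By Lemma 2,

$$\|g-\nabla\mathcal L(\hat u)\|_{L^2}\lesssim\alpha\sqrt{\varepsilon_T}+\mathcal O(T^{-1/2}).$$

Next put $h=T^{-1/6}$, $p=(1-h)\hat u$ and $s=hb/2$. With $4d^2$ epochs of length $T/(128d^2)$, compute

$$\widetilde H_{ij}=s^{-2}\big[Y(p+s\mathbf e_i+s\mathbf e_j)-Y(p+s\mathbf e_i)-Y(p+s\mathbf e_j)+Y(p)\big].$$

These actions are feasible. With $\mathcal L$ in place of $Y$, the entry is an average of $\partial_{ij}\mathcal L$ over points within $2hB$ of $\hat u$. By Lemma 1, its $L^2$ error is $\mathcal O(h+T^{-1/2}h^{-2})=\mathcal O(T^{-1/6})$.

Let $H$ be the Frobenius projection of $\widetilde H$ onto the symmetric matrices $\succeq\alpha I$. This projection does not increase the Frobenius error. Output

$$u^+=\operatorname*{argmin}_{u\in\mathcal U}\ \langle g,u-\hat u\rangle+\tfrac12\langle H(u-\hat u),u-\hat u\rangle.$$

Adding the optimality conditions for $u^+$ and $u^*$ yields

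$$\begin{aligned}\alpha\|u^+-u^*\|&\le\|g+H(u^*-\hat u)-\nabla\mathcal L(u^*)\|\\&\le\|g-\nabla\mathcal L(\hat u)\|+\|H-\nabla^2\mathcal L(\hat u)\|\,\|\hat u-u^*\|+\tfrac12L_{\mathtt H}\|\hat u-u^*\|^2.\end{aligned}$$

By Cauchy–Schwarz, the last two terms have expectation $\mathcal O(T^{-1/2})=o(\sqrt{\varepsilon_T})$. ∎

## C Proofs of the Lower Bounds

Any smooth strongly monotone field $\omega_u$ on $\mathbb R^m$ comes from a convex game with $m$ scalar agents: take $f_i^u$ to be an antiderivative of the $i$th component in $x_i$. If $\Xi$ is $\frac12$-Lipschitz, then $2\mu(x-\Xi(x))$ is $\mu$-strongly monotone and $3\mu$-Lipschitz.

### C.1 A Family of Losses

Let $\mathcal U=\operatorname{conv}(b\mathbb B\cup\{B\mathbf e_d\})$, and let $P$ project onto the first $d'=d-1$ coordinates. We claim that

$$\|Pu\|\le\frac{2b}B\|u-B\mathbf e_d\|\qquad(u\in\mathcal U).\tag{4}$$

This is immediate if $B<2b$. Otherwise write $u=(1-s)B\mathbf e_d+sbv$ with $s\in[0,1]$ and $v\in\mathbb B$. Then $\|Pu\|\le sb$ and $\|u-B\mathbf e_d\|\ge sB/2$.

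Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. For $r,\delta>0$ and $\theta\in\mathbb R^{d'}\times\{0\}$ with $\|\theta\|\le r$, define

$$u^\circ=\Big(1-\frac rb\Big)B\mathbf e_d,\qquad\phi(u)=-\frac{2\alpha}{L_{\mathtt z}}\,\psi\Big(\frac{\|u-u^\circ\|^2}{\delta^2}\Big)Pu,\qquad s_\theta(u)=\langle\theta,\phi(u)\rangle.$$

Take $\ell(u,z)=\alpha\|u-u^\circ\|^2+L_{\mathtt z}z_1$. The games in C.2 and C.3 have $x^*(u)=s_\theta(u)\mathbf e_1$, so that

$$\mathcal L(u)=\alpha\|u-u^\circ\|^2+L_{\mathtt z}s_\theta(u).$$

With $y=(u-u^\circ)/\delta$, we have $L_{\mathtt z}s_\theta=-2\alpha\delta\langle\theta,y\rangle\psi(\|y\|^2)$. By the chain rule, its $j$th derivative in $u$ has norm at most $C_1\alpha r\delta^{1-j}$ for $0\le j\le3$, with $C_1$ universal. Choose $\delta=\sqrt{C_1\alpha r/L_{\mathtt H}}$, so that $\nabla^2\mathcal L$ is $L_{\mathtt H}$-Lipschitz. Choose $r_0$ so that every $r\le r_0$ satisfies

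$$r\le b,\qquad\frac{rB}b\le\frac\delta2,\qquad C_1r\le\delta,\qquad\frac{C_1\alpha r}{L_{\mathtt z}}\le L_{\mathtt{eq}},\qquad\frac{C_1\alpha r\delta}{L_{\mathtt z}}\le\frac R2.$$

Then $\alpha I\preceq\nabla^2\mathcal L\preceq3\alpha I$, the map $x^*$ is $L_{\mathtt{eq}}$-Lipschitz, and $\|x^*\|\le R/2$. The point $u^\circ+\theta$ is feasible and stationary, so $u^*=u^\circ+\theta$. Finally, (4) gives

$$\|\phi(u)\|\le\bar\phi:=\frac{6\alpha b\delta}{L_{\mathtt z}B}\quad\text{on }\mathcal U,\qquad(L_{\mathtt z}r\bar\phi)^2\asymp\frac{b^2(\alpha r)^3}{L_{\mathtt H}B^2}.\tag{5}$$

### C.2 Proof of Theorem 3

Let $f_w(y)=w^{-1}\cos^2(\pi y/(2w))$ on $[-w,w]$, and zero elsewhere. This is a $C^1$ density with mean zero and Fisher information $\pi^2/w^2$. Give $\theta$ the prior with $d'$ independent coordinates of density $f_{r/\sqrt{d'}}$.

Use one scalar agent with $x_0=0$ and $\omega_u(x)=\mu(x-s_\theta(u))$. Let $w=\max\{\sigma_{\mathtt a}/\mu,\sigma/L_{\mathtt z}\}$, so that $L_{\mathtt z}^2w^2\ge V/2$.

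- If $w=\sigma_{\mathtt a}/\mu$, take $\xi=0$ and independent $\zeta_t/\mu\sim f_w$. The trajectory is a known function of the values $s_\theta(u_t)-\zeta_t/\mu$, which we reveal.
- Otherwise take $\zeta=0$ and $\xi\sim f_w$. Then $x_{t+1}=\langle\theta,\phi_t\rangle$, where $\phi_t$ is a known convex combination of $0,\phi(u_0),\dots,\phi(u_t)$. For contracting agents, use the best response $x_{t+1}=s_\theta(u_t)$.

Fix the decision-maker's random seed. In both cases it sees $T$ values $\langle\theta,\phi_t\rangle+\epsilon_t$ with independent $\epsilon_t\sim f_w$. Each $\phi_t$ is determined by earlier values, and $\|\phi_t\|\le\bar\phi$.

We apply the van Trees argument (Gill and Levit, 1995). Let $\hat\theta$ be the projection of $P\hat u$ onto $r\mathbb B$, and let $p$ be the joint density of $\theta$ and the data. It is $C^1$ and compactly supported in $\theta$, so integration by parts gives

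$$\mathbb E\langle\hat\theta-\theta,\nabla_\theta\log p\rangle=d'.$$

The score $\nabla_\theta\log p$ is the prior score plus the martingale differences $-\phi_t(f_w'/f_w)(\epsilon_t)$. Hence

$$\mathbb E\|\nabla_\theta\log p\|^2\le\pi^2\big(d'^2/r^2+T\bar\phi^2/w^2\big).$$

Take the largest $r\le r_0$ with $T(r\bar\phi)^2\le d'^2w^2$. By (5), $r^2\gtrsim\min\{r_0^2,\varepsilon_T\}$. Cauchy–Schwarz gives $\mathbb E\|\hat\theta-\theta\|^2\ge r^2/(2\pi^2)$. Since $\|\hat\theta-\theta\|\le\min\{2r,\|\hat u-u^*\|\}$, we obtain $\mathbb E\|\hat u-u^*\|\ge r/(4\pi^2)$. Averaging over the seed finishes the proof. ∎

### C.3 Proof of Theorem 4

**The game.** Let $r_{\mathtt a}^2=\gamma\sigma_{\mathtt a}^2/(4\mu)$, so that $r_{\mathtt a}\le R/2$. For a large universal constant $C_2\ge2$, put

$$\Lambda=\min\Big\{\frac{r_{\mathtt a}}{2C_2},\frac{Mr_{\mathtt a}^2}{3C_2^2\mu}\Big\},\qquad Q(s)^2=C_2^2\Big(\Lambda^2+s^2+\frac\mu M\sqrt{\Lambda^2+s^2}\Big).$$

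Note that $L_{\mathtt z}\Lambda\asymp\Delta_\star$. On $\mathcal X=\mathbb R^2$, define

$$F(x,s)=s\,\psi\big(\|x\|^2/Q(s)^2\big),\qquad\omega_u(x)=2\mu\big(x-F(x,s_\theta(u))\mathbf e_1\big).$$

We have $\|\nabla_xF\|\lesssim|s|/Q\le1/C_2$ and $\|\nabla_x^2F\|\lesssim|s|/Q^2\le M/(C_2^2\mu)$. For $C_2$ large, $F$ is therefore $\frac12$-Lipschitz in $x$, and $\nabla_x\omega_u$ is $M$-Lipschitz. Since $s^2/Q(s)^2\le1/4$, the equilibrium is $s_\theta(u)\mathbf e_1$, as required in C.1.

If $|s|\le\Lambda$, then $Q(s)\le r_{\mathtt a}$. Consequently,

$$\|x\|\ge r_{\mathtt a}\ \text{ and }\ |s_\theta(u)|\le\Lambda\quad\Longrightarrow\quad\omega_u(x)=2\mu x.\tag{6}$$

**The noise.** Start at $x_0=r_{\mathtt a}\mathbf e_1$. Let $\zeta_t=\pm\sigma_{\mathtt a}x_t^\perp/\|x_t\|$ with independent fair signs, where $x^\perp$ is $x$ rotated by a right angle. Set $\zeta_t=0$ if $x_t=0$.

Call the run with $\theta=0$ the *null run*. In it, $\|x_t\|\ge r_{\mathtt a}$ for all $t$, because by induction

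$$\|x_{t+1}\|^2=(1-2\mu\gamma_t)^2\|x_t\|^2+\gamma_t^2\sigma_{\mathtt a}^2\ge(1-4\mu\gamma_t)r_{\mathtt a}^2+\gamma_t\gamma\sigma_{\mathtt a}^2=r_{\mathtt a}^2.\tag{7}$$

**Indistinguishability.** Let $u_t^0$ and $\hat u^0$ be the actions and output of the null run. Independently, draw $\theta$ uniformly from $\{\pm r/\sqrt{d'}\}^{d'}$. Take the largest $r\le r_0$ with

$$(r\bar\phi)^2\le\Lambda^2\max\Big\{1,\frac{d'}{2\log(8T)}\Big\}.$$

If the maximum is $1$, then $|s_\theta|\le\Lambda$ on all of $\mathcal U$. Otherwise Hoeffding's inequality gives

$$\mathbb P\big(|s_\theta(u_t^0)|>\Lambda\big)\le2\exp\Big(-\frac{d'\Lambda^2}{2(r\bar\phi)^2}\Big)\le\frac1{4T}.$$

So, with probability at least $3/4$, we have $|s_\theta(u_t^0)|\le\Lambda$ for every $t<T$. Couple the run under $\theta$ with the null run through the same signs and seed. On this event, (6), (7) and induction show that the two runs coincide.

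The null output is at distance at least $r$ from one of $u^\circ\pm\theta$. By symmetry, $\|\hat u^0-u^\circ-\theta\|\ge r$ with probability at least $1/2$. Hence $\|\hat u-u^*\|\ge r$ with probability at least $1/4$. Solving for $r$ with (5) proves the theorem. ∎

**Remark 1 (Independent noise).** Use the same field with $m=\lceil24\log(8T)\rceil$ agents, each starting at $r_{\mathtt a}/\sqrt m$. Let all coordinates of all $\zeta_t$ be independent fair signs times $\sigma_{\mathtt a}/\sqrt m$. Then (7) holds in expectation.

In the null run, the squared coordinates $X_i$ of $x_t$ are i.i.d. with $\mathbb EX_i^2\le3(\mathbb EX_i)^2$. For $s\ge0$, we have $\mathbb Ee^{-sX_i}\le\exp(-s\,\mathbb EX_i+s^2\,\mathbb EX_i^2/2)$, which gives $\mathbb P(\|x_t\|^2\le r_{\mathtt a}^2/2)\le e^{-m/24}$. Replace $r_{\mathtt a}$ by $r_{\mathtt a}/\sqrt2$ in the definition of $\Lambda$. After a union bound, the proof applies with final probability $1/8$.

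### C.4 Proof of Theorem 5

We build a game in which one agent records recent motion. That record blurs the coordinate that the decision-maker needs to observe.

Changing the units of $u$ and $x$ affects only $c$, so assume $b=1$, $L_{\mathtt{eq}}\ge2$, $R\ge1$ and $L_{\mathtt z}\le\alpha$. Let $\mathcal U=\mathbb B$, $J=\lceil6\Gamma\rceil+1$ and $W=4e^{4\Gamma/d}$. Below, $C_d$ denotes constants depending only on $d$.

**The dynamics.** Write $x=(y,v,w)\in\mathbb R^d\times\mathbb R\times\mathbb R$, start at $(0,1,0)$, and take $\zeta=\xi=0$. For a function $F$ chosen below, set

$$\omega_u(x)=2\mu\Big(y-u,\ \ v-\tfrac14\sqrt{\|y-u\|^2+4^{-J}},\ \ w-F(y,v)\Big),\qquad\ell(u,x)=\tfrac\alpha2\|u\|^2-L_{\mathtt z}w.$$

This field is $\mu$-strongly monotone and $3\mu$-Lipschitz whenever $F$ is $\frac14$-Lipschitz. The pair $(y_t,v_t)$ depends only on past actions. Since $2\mu\gamma_t\le1/9$, we have $y_t\in\mathbb B$, $v_t\le1$ and

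$$v_{t+1}\ge e^{-4\mu\gamma_t}v_t+\tfrac14\|y_{t+1}-y_t\|.\tag{8}$$

In particular, $v_t\ge e^{-4\Gamma}\ge2^{-J}$.

Assign round $t<T$ to window $\lfloor(d\mu/\Gamma)\sum_{s<t}\gamma_s\rfloor\in\{0,\dots,d-1\}$. Let $t_j$ be the first round of window $j$, if that window is nonempty. Unrolling (8) gives

$$\|y_t-y_{t_j}\|\le Wv_t\qquad\text{for }t\text{ in window }j.\tag{9}$$

**The function $F$.** We use a Whitney-type partition of unity. Fix a smooth $\chi\ge0$, supported in $(-1,1)$, whose integer translates sum to $1$. A *cell* is a pair $(k,p)$ with $k\in\{0,\dots,J\}$ and $p\in W2^{-k}\mathbb Z^d$. Its weight is zero for $v\le0$, and otherwise

$$\chi_{k,p}(y,v)=\chi(k+\log_2v)\prod_{i=1}^d\chi\big(2^k(y_i-p_i)/W\big).$$

Keep only cells whose weight is nonzero somewhere on $\mathbb B\times\mathbb R$. There are at most $(J+1)(2^J+3)^d$ of them, and their weights sum to $1$ on $\mathbb B\times[2^{-J},1]$.

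Draw $\theta\sim\mathcal N(0,\vartheta^2I_d)$ and independent standard normals $g_{k,p}$. Set

$$Z_{k,p}=\langle\theta,p\rangle+\varsigma2^{-k}g_{k,p},\qquad F(y,v)=\langle\theta,y\rangle+\sum_{k,p}\chi_{k,p}(y,v)\big(Z_{k,p}-\langle\theta,y\rangle\big).$$

Here $\varsigma=c_1/\sqrt J$ and $\vartheta=c_2\varsigma/(W\sqrt J)$, with $c_1,c_2\in(0,1)$ depending only on $d$.

At most $2^{d+1}$ weights are nonzero at any point, and $\|\nabla\chi_{k,p}\|\le C_d2^k$. On the support of $\chi_{k,p}$,

$$|Z_{k,p}-\langle\theta,y\rangle|\le2^{-k}\big(\sqrt d\,W\|\theta\|+\varsigma|g_{k,p}|\big).$$

Hence $\operatorname{Lip}F\le C_d(W\|\theta\|+\varsigma\max|g_{k,p}|)$. The cell count gives $\mathbb E\max|g_{k,p}|\le C_d\sqrt J$. For $c_1$ small, Markov's inequality shows that $\operatorname{Lip}F\le\frac14$ and $\|\theta\|\le1$ with probability at least $0.9$. Call such a draw *valid*.

All weights vanish at $v=2^{-J-2}$. A valid draw therefore satisfies Assumptions 1 and 2, with

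$$x^*(u)=(u,\,2^{-J-2},\,\langle\theta,u\rangle),\qquad u^*=L_{\mathtt z}\theta/\alpha.$$

**What the decision-maker learns.** Along any run, valid or not,

$$F(y_t,v_t)=\sum_{k,p}\chi_{k,p}(y_t,v_t)Z_{k,p}.$$

Reveal $Z_{k,p}$ the first time its weight at $(y_t,v_t)$ is nonzero. These values and the decision-maker's seed determine all observations. Each new cell is selected using only earlier values and the seed. The posterior of $\theta$ is thus Gaussian, with precision matrix

$$\Pi=\vartheta^{-2}I+\varsigma^{-2}\sum_{(k,p)\text{ revealed}}4^kpp^\top.$$

A cell revealed at time $t$ in window $j$ has $v_t\le2^{1-k}$. By (9), $\|p-y_{t_j}\|_\infty\le3W2^{-k}$. So at most $7^dd(J+1)$ cells are revealed.

Window $0$ starts at $y=0$, so some unit vector $\mathbf n$, determined by the data, is orthogonal to every $y_{t_j}$. Each revealed cell then has $4^k\langle\mathbf n,p\rangle^2\le9dW^2$. For $c_2$ small,

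$$\mathbf n^\top\Pi\,\mathbf n\le\vartheta^{-2}+9\cdot7^dd^2(J+1)W^2/\varsigma^2\le2\vartheta^{-2}.$$

The posterior variance of $\langle\mathbf n,\theta\rangle$ is therefore $\mathbf n^\top\Pi^{-1}\mathbf n\ge\vartheta^2/2$. Any interval of length $\vartheta$ has posterior probability at most $1/\sqrt\pi<0.6$.

It follows that, with probability at least $0.3$, the draw is valid and $\|\hat u-u^*\|\ge L_{\mathtt z}\vartheta/(2\alpha)$. Some valid instance thus has $\mathbb E\|\hat u-u^*\|\ge0.15\,L_{\mathtt z}\vartheta/\alpha$. Since $\vartheta=c_1c_2/(WJ)$, squaring proves the theorem. ∎
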